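# OPTIMAL DATA-DRIVEN CALIBRATION OF FORECASTS FOR THE MEANS, COVARIANCES, AND DISTRIBUTIONS OF A NONSTATIONARY PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive estimators for nonstationary processes are often calibrated with error criteria that involve the unknown true parameters. We determine what can be achieved from the data alone. Given $M$ candidate one step ahead forecasts and $N$ observations, we look for a forecast whose error is at most $c$ times that of the best candidate, plus a remainder. For every weakly compact convex model, every continuous parameter with values in a metric space, and every $c$, the smallest remainder for the mean absolute error is $\gamma(c)+\omega(\sqrt{\ln M/N})$, up to absolute constants. Here $\omega$ is the Hellinger modulus of continuity and $\gamma$ measures the effect of mixing distributions. For the root mean square error, the upper bound has $\ln\ln N$ added to $\ln M$, and this term is necessary in general. In particular, we obtain the exact best leading constant. It is $2+2\sigma$ for the sup norm criterion on means and covariances under a fourth moment bound $\sigma^4$. It is $\sqrt2$ for the Gelbrich, quadratic Wasserstein, and Hellinger distances. It is infinite for the covariance matrix alone.

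AMS subject classifications: 62M20, 62G05, 62C20.

Key words and phrases. Calibration and Oracle inequality and Nonstationary time series and Covariance matrix estimation and Modulus of continuity.

## 1. Introduction

Adaptive methods estimate the current parameters of a time series from the longest recent interval on which no breakpoint is detected. The principle goes back to Lepski (1990). It was developed for volatilities by Mercurio and Spokoiny (2004) and for multivariate means and covariances by Guigues (2012). These methods are sensitive to their thresholds, and the values supplied by theory may be conservative. Guigues (2012) therefore chooses four parameters on a grid by minimizing

$$\mathrm{MAE}=\mathbb E\Big[\frac1N\sum_{t=1}^N\big(\|\hat\rho_t-\rho_t\|_\infty+\|\hat Q_t-Q_t\|_\infty\big)\Big].\tag{1}$$

This criterion contains the true means $\rho_t$ and covariance matrices $Q_t$, so it is available only in simulations. With real data, each distribution may be observed just once. How close to the best candidate can we then come?

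The usual remedy is to replace the true parameter by a noisy proxy. This preserves the ranking of the candidates essentially only for Bregman losses (Patton 2011; Laurent, Rombouts, and Violante 2013), which excludes (1).

For other losses, one accepts a leading constant larger than one. For i.i.d. data and the total variation distance, the constant 3 is due to Yatracos (1985), and the best domain-independent constant is 2 (Bousquet, Kane, and Moran 2019). It was recently attained with the optimal remainder by multiplicative weights (Kale, Shaeiri, and Talwar 2026; Aamand et al. 2026; see also Zou 2026). Pairwise tests give oracle inequalities for general norms (Goldenshluger 2009; Juditsky and Nemirovski 2021) and for the Hellinger distance with independent data (Baraud, Birgé, and Sart 2017). These last procedures use the whole sample and do not identify the best constant for a general criterion.

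Our problem is also a game with partial monitoring. Rustichini (1999) showed that the attainable payoffs in finite games depend on which mixtures produce the same signals. Foster, Rakhlin, Sekhari, and Sridharan (2022) bound additive regret through a Hellinger complexity of the convex hull of the model. To our knowledge, neither the best leading constant nor the order of the remainder was known for a general model and criterion. We make three contributions.

First, we determine both quantities for all weakly compact convex models and all continuous parameters, linear or not (Theorems 3.2 and 3.3). The process may be dependent and its distribution may change at every step. The remainder is the sum of two terms. One is the modulus introduced by Donoho and Liu (1991) for estimating a real functional from i.i.d. data. The other does not depend on $N$ and vanishes from a critical constant onwards. The moment bound defining the model need not be known (Theorem 3.5).

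Second, we compute these terms for means and covariances (Theorems 4.1 and 4.2) and for entire distributions (Theorem 5.1). The results do not depend on the dimension.

Third, we show that an iterated logarithm, absent above the critical constant, can be unavoidable at the critical constant itself (Theorem 4.3).

Section 2 contains the definitions. The algorithm and its optimality are the subject of Section 3. Sections 4 and 5 give the applications, and all proofs are collected in the Appendix. We use the following notation:

- $Pf=\int f\,dP$, and $\delta_x$ is the point mass at $x$.
- $h(P,P')=\big(\int(\sqrt{dP}-\sqrt{dP'})^2\big)^{1/2}\le\sqrt2$ is the Hellinger distance.
- $|x|$ is the Euclidean norm, $e_1$ is the first basis vector, and $\|\cdot\|_\infty$ is the largest absolute entry of a vector or matrix.
- $a\asymp b$ means that $a/b$ lies between two positive absolute constants.

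## 2. Candidates, remainders, and moduli

Let $r_1,\dots,r_N$ be observations in a Polish space $\mathcal X$, adapted to a filtration $(\mathcal F_t)$. Let $P_t$ be the conditional distribution of $r_t$ given $\mathcal F_{t-1}$. We want to forecast a parameter $\theta(P_t)$ under two assumptions:

**(H1)** Each $P_t$ belongs to a convex, weakly compact set $\mathcal P$ of distributions.

**(H2)** $\theta$ is a nonconstant, weakly continuous map from $\mathcal P$ to a separable metric space $(\Theta,d)$.

Before $r_t$ is observed, we receive $M\ge2$ candidates $y_t^1,\dots,y_t^M$. They are arbitrary $\mathcal F_{t-1}$-measurable elements of $\Theta$, such as the outputs of a breakpoint detection method run with $M$ parameter vectors. A *rule* computes a forecast $\hat\theta_t\in\Theta$ from $r_1,\dots,r_{t-1}$ and the candidates received so far.

Fix $p\in[1,2]$. The error and the risk of a sequence of forecasts $x=(x_t)$ are

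$$L(x)=\Big(\frac1N\sum_{t=1}^Nd(x_t,\theta(P_t))^p\Big)^{1/p},\qquad R(x)=\big(\mathbb E[L(x)^p]\big)^{1/p}.$$

For $c>0$, the *minimax remainder* is

$$\mathcal E_{N,M}(c)=\inf_{\hat\theta}\ \sup\ \Big\{R(\hat\theta)-c\min_{j\le M}R(y^j)\Big\}.$$

The infimum is over all rules, possibly randomized. The supremum is over all processes satisfying (H1) and all candidates.

We describe this quantity with two functions that involve a single observation. The first is the modulus of continuity

$$\omega(\varepsilon)=\sup\{d(\theta(P),\theta(P')):\ P,P'\in\mathcal P,\ h(P,P')\le\varepsilon\}.$$

By uniform continuity, $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

For the second, let $S$ be a random element of $\mathcal P$ with finitely many values, and let $\bar S=\mathbb E[S]$ be the corresponding mixture. For $y\in\Theta$, set

$$A(S)=\big(\mathbb E[d(\theta(\bar S),\theta(S))^p]\big)^{1/p},\qquad B(S,y)=\big(\mathbb E[d(y,\theta(S))^p]\big)^{1/p}.$$

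The *mixing defect* and the *critical constant* are

$$\gamma(c)=\sup_{S,y}\{A(S)-cB(S,y)\}\ge0,\qquad \kappa=\inf\{c:\gamma(c)=0\}\in[1,\infty].$$

Thus $\gamma(c)=0$ if and only if $c\ge\kappa$. The motivation is that drawing a new distribution from the law of $S$ at each step produces the same data as sampling repeatedly from $\bar S$. For a real mean, $A\le cB$ is the recentering inequality studied by Pinelis (2013).

## 3. Calibration algorithm

### 3.1. Construction and accuracy

Fix $c>0$, $\varepsilon>0$, and a finite set $\Lambda\subset(0,1)$. Put $\eta=\gamma(c)+\omega(\varepsilon)$. Let $\mathcal G$ be the set of continuous functions from $\mathcal X$ to $[-\frac12,\frac12]$, with the uniform distance. For $Z,P\in\mathcal P$, $y\in\Theta$, and $g\in\mathcal G$, define

$$D_\lambda(Z,y,P)=\lambda^{p-1}\Big[d(\theta(Z),\theta(P))^p-(1-\lambda)^{1-p}c^p\,d(y,\theta(P))^p\Big],$$

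$$T(g;Z,P)=Pg-Zg-Pg^2-Zg^2.$$

The quantity $D_\lambda$ compares the forecast $\theta(Z)$ with the candidate $y$ when the true distribution is $P$. It is not observable. The key step is to bound it by an expression that is affine in $P$, using one function $g$ for all $P$ at once.

**Lemma 3.1.** *For each $\lambda\in(0,1)$ there is a continuous map $(Z,y)\mapsto g^\lambda_{Z,y}$ from $\mathcal P\times\Theta$ to $\mathcal G$ such that, for all $Z,P\in\mathcal P$ and $y\in\Theta$,*

$$D_\lambda(Z,y,P)\le4\eta^p\Big(1+\frac4{\varepsilon^2}\,T(g^\lambda_{Z,y};Z,P)\Big).\tag{2}$$

The algorithm keeps a weight for each pair $(j,\lambda)$. It starts from $W_0^{j,\lambda}=1/m$, where $m=M\,\mathrm{Card}(\Lambda)$, and performs two steps at each time $t$.

*Step 1.* Find $Z_t\in\mathcal P$ such that, with $g_t^{j,\lambda}=g^\lambda_{Z_t,y_t^j}$,

$$\sum_{j,\lambda}W_{t-1}^{j,\lambda}\big(Pg_t^{j,\lambda}-Z_tg_t^{j,\lambda}\big)\le0\quad\text{for every }P\in\mathcal P.\tag{3}$$

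Forecast $\hat\theta_t=\theta(Z_t)$. The Appendix shows that $Z_t$ exists and can be chosen measurably.

*Step 2.* Observe $r_t$ and set

$$W_t^{j,\lambda}=W_{t-1}^{j,\lambda}\Big(1+\tfrac14\big(g_t^{j,\lambda}(r_t)-Z_tg_t^{j,\lambda}\big)\Big).$$

Step 1 applies the defensive forecasting principle of Vovk, Takemura, and Shafer (2005). Step 2 is the product update of Cesa-Bianchi, Mansour, and Stoltz (2007). Obtaining tests from the Hellinger distance by convex duality is a classical idea of Le Cam and Birgé; see Polyanskiy and Wu (2019) for its use with linear functionals.

**Theorem 3.2.** *Assume (H1) and (H2), and let $0<\delta\le1/e$.*

*(i) Take $\Lambda=\{(1+2^k)^{-1}:k\in\mathbb Z,\ 0\le k\le\frac12\log_2N\}$ and $\varepsilon^2=\frac1N\ln\frac{M(1+\ln N)}{\delta}$. With probability at least $1-\delta$,*

$$L(\hat\theta)\le c\min_jL(y^j)+264\big(\gamma(c)+\omega(\varepsilon)\big).\tag{4}$$

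*(ii) Take $\Lambda=\{\lambda\}$ and $\varepsilon^2=\frac1N\ln\frac M\delta$. With probability at least $1-\delta$,*

$$L(\hat\theta)\le(1-\lambda)^{\frac1p-1}c\min_jL(y^j)+132\,\lambda^{\frac1p-1}\big(\gamma(c)+\omega(\varepsilon)\big).\tag{5}$$

*Both inequalities also hold with $R$ in place of $L$.*

The best parameter vector may itself change at breakpoints. To compete with the best sequence of candidates having at most $K$ switches, it suffices to treat each such sequence as a candidate. This replaces $\ln M$ by at most $(K+1)\ln M+K\ln N$.

### 3.2. Lower bounds

Both terms in (4) are necessary.

**Theorem 3.3.** *Under (H1) and (H2), for all $c>0$, $N\ge1$, and $M\ge2$,*

$$\mathcal E_{N,M}(c)\ge\max\Big\{\frac{\gamma(c)}2,\ \frac1{32}\,\omega\Big(\sqrt{\frac{\ln M}N}\Big)\Big\}.$$

*This holds even for independent observations and deterministic candidates.*

**Corollary 3.4.** *Assume (H1) and (H2).*

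*(i) If $p=1$ or $M\ge\ln N$, then for every $c>0$,*

$$\mathcal E_{N,M}(c)\asymp\gamma(c)+\omega\Big(\sqrt{\frac{\ln M}N}\Big).$$

*(ii) For fixed $M$, $\mathcal E_{N,M}(c)\to0$ as $N\to\infty$ if and only if $c\ge\kappa$.*

*(iii) If $c>\kappa$, then $\mathcal E_{N,M}(c)\le C(1-\kappa/c)^{-1/2}\,\omega(\sqrt{\ln M/N})$ for all $N$ and $M$, where $C$ is an absolute constant.*

The lower bound involving $\omega$ comes from change-point models in which one candidate is exact. So when $c>\kappa$, the case where every candidate is wrong and the distribution changes arbitrarily has the same remainder, up to a constant factor, as this well-specified case.

### 3.3. A version for an unknown model

Let $\mathcal P_1\subset\mathcal P_2\subset\cdots$ be convex and weakly compact, and let $\theta$ satisfy (H2) on each of them. Denote by $\gamma_i$ and $\omega_i$ the functions attached to $\mathcal P_i$. Choose constants $c_i>0$ and $0<\delta\le1/e$, take $\Lambda$ as in Theorem 3.2(i), and set

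$$\beta=\ln\frac3\delta,\qquad\varepsilon_i^2=\frac{\ln(M(1+\ln N))+2i\beta}N.$$

We now keep a weight for each triple $(j,\lambda,i)$. Its initial value is $2^{-i}/m$, and its tests are those of Lemma 3.1 for $(\mathcal P_i,c_i,\varepsilon_i)$. Let $\Phi_t$ be the sum of the weights, and let $i_t$ be the smallest $i\ge1$ with $\max_{s<t}\Phi_s<e^{i\beta}$. At time $t$, the tests with $i<i_t$ are replaced by zero, and Steps 1 and 2 are performed with $\mathcal P=\mathcal P_{i_t}$.

**Theorem 3.5.** *If all the $P_t$ belong to $\mathcal P_k$, then with probability at least $1-\delta$ this rule satisfies*

$$L(\hat\theta)\le c_k\min_jL(y^j)+264\big(\gamma_k(c_k)+\omega_k(\varepsilon_k)\big).$$

For the moment classes below, we can take $\sigma=2^i$ at level $i$, so that no bound on the moments has to be supplied.

## 4. Calibration for the means and covariances

In this section, $\mathcal X=\mathbb R^n$ and $\theta(P)=(\rho,Q)$ consists of the mean and covariance matrix of $P$. A bound on a moment of order greater than two defines a convex, weakly compact model. On this model $\theta$ is continuous by uniform integrability.

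### 4.1. The sup norm criteria

We first consider the model $\mathbb E[\|r\|_\infty^4]\le\sigma^4$, which is Assumption (A2) of Guigues (2012), with the MAE and MSE criteria of that paper.

**Theorem 4.1.** *For this model, the following hold in every dimension.*

*(i) For criterion (1), that is, $p=1$ and $d=\|\rho-\rho'\|_\infty+\|Q-Q'\|_\infty$,*

$$\kappa=2+2\sigma,\qquad\omega(\varepsilon)\asymp(\sigma+\sigma^2)\varepsilon\quad(0<\varepsilon\le1).$$

*(ii) For $p=2$ and $d^2=\|\rho-\rho'\|_\infty^2+\|Q-Q'\|_\infty^2$, the modulus has the same order, and $\sqrt{1+\sigma^2}\le\kappa\le2+\sigma$.*

*(iii) For the parameter $Q$ alone, with $d=\|Q-Q'\|_\infty$, we have $\gamma(c)\ge\sigma^2$ for every $c$ and $p$.*

This answers the question raised in the Introduction. A rule that uses only the data achieves

$$\mathrm{MAE}(\hat\theta)\le(2+2\sigma)\min_j\mathrm{MAE}(y^j)+C(\sigma+\sigma^2)\sqrt{\frac{\ln M}N}.$$

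The leading constant cannot be reduced, and neither can the order of the remainder when $\ln M\le N$. By (iii), no such guarantee exists for the covariance matrix alone, because variation of the means can be mistaken for noise.

### 4.2. A scale-equivariant criterion

The constant above depends on $\sigma$ because (1) adds quantities with different units. This does not happen with the distance of Gelbrich (1990),

$$G^2\big((\rho,Q),(\rho',Q')\big)=|\rho-\rho'|^2+\operatorname{tr}\big(Q+Q'-2(Q^{1/2}Q'Q^{1/2})^{1/2}\big),$$

defined for positive semidefinite $Q,Q'$. We use the following result from that paper: $G^2$ is the minimum of $\mathbb E[|X-X'|^2]$ over all pairs $(X,X')$ with these means and covariance matrices, and a jointly Gaussian pair attains it.

For $2<q\le\infty$, let $\mathcal M_{\sigma,q}$ be the model $\mathbb E[|r|^q]\le\sigma^q$, understood as $|r|\le\sigma$ when $q=\infty$.

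**Theorem 4.2.** *For $\mathcal P=\mathcal M_{\sigma,q}$, $d=G$, and $p=2$,*

$$\gamma(c)=\sigma\max(\sqrt2-c,0),\qquad\omega(\varepsilon)\asymp\sigma\varepsilon^{1-2/q}\quad(0<\varepsilon\le1).$$

*In particular, $\kappa=\sqrt2$.*

This example also shows that the iterated logarithm in Theorem 3.2(i) cannot be removed.

**Theorem 4.3.** *For $\mathcal P=\mathcal M_{\sigma,\infty}$, $d=G$, and $p=2$,*

$$\mathcal E_{N,M}(\sqrt2)\asymp\sigma\min\Big\{1,\sqrt{\frac{\ln M+\ln(1+\ln N)}N}\Big\}.$$

For bounded observations and fixed $M$, there are therefore three regimes. The remainder stays bounded away from zero for $c<\sqrt2$. It has order $\sqrt{\ln\ln N/N}$ for $c=\sqrt2$, and order $1/\sqrt N$ for $c>\sqrt2$.

## 5. Calibration for the whole distribution

Scenario generation for stochastic optimization requires a forecast of $P_t$ itself. We now take $\theta(P)=P$.

**Theorem 5.1.** *Let $0<\varepsilon\le1$.*

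*(i) For $\mathcal P=\mathcal M_{\sigma,4}$, the quadratic Wasserstein distance $W_2$, and $p=2$, we have $\kappa=\sqrt2$ and $\omega(\varepsilon)\asymp\sigma\sqrt\varepsilon$.*

*(ii) Let $\mathcal P$ consist of all distributions on a finite set with at least two points. For $d=h$ and $p=2$, we have $\kappa=\sqrt2$. For the total variation distance and $p=1$, we have $\kappa=2$. In both cases $\omega(\varepsilon)\asymp\varepsilon$.*

In these cases $d^p$ is convex in each argument. If the data are i.i.d. with distribution $P$, the average $\frac1N\sum_tZ_t$ is therefore within $L(\hat\theta)$ of $P$. For total variation on a finite set, this recovers the statistical guarantee of Kale, Shaeiri, and Talwar (2026) and Aamand et al. (2026), though not their running times. For $h$ and $W_2$, it gives estimators with approximation factor $\sqrt2$.

## 6. Conclusion

We have described the cost of calibrating forecasts without access to the true parameters. The effect of mixing on the parameter determines the best leading constant, and the Hellinger modulus determines the remainder.

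The guarantees concern errors averaged over time and do not locate breakpoints. The algorithm relies on minimax and fixed point arguments, and we make no claim about its running time. The numerical constants in the remainders have not been optimized. For the criterion of Theorem 4.1(ii), the algorithm attains $\kappa$, but we have only bounded its value.

## Appendix: proof of the theorems

We use three classical results. In the first two, $\mathcal K$ is compact and convex, $\mathcal C$ is convex, and both lie in Hausdorff topological vector spaces.

- (Sion 1958) If $F:\mathcal K\times\mathcal C\to\mathbb R$ is separately continuous, convex in its first argument, and concave in its second, then $\min_{\mathcal K}\sup_{\mathcal C}F=\sup_{\mathcal C}\min_{\mathcal K}F$.
- (Fan 1972) If $F:\mathcal K\times\mathcal K\to\mathbb R$ is continuous in its first argument, concave in its second, and zero on the diagonal, then some $Z$ satisfies $F(Z,P)\le0$ for all $P$.
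- (Kuratowski and Ryll-Nardzewski 1965) A map with closed graph from a separable metric space to the nonempty subsets of a compact metric space has a Borel selection.

We begin with a consequence of the convexity of $\mathcal P$.

**Lemma A.1.** *For all $P,P'\in\mathcal P$ and $\varepsilon>0$,*

$$d(\theta(P),\theta(P'))\le\omega(\varepsilon)\Big(1+\frac{\pi h(P,P')}{2\varepsilon}\Big).$$

*In particular, $\omega(\varepsilon)>0$ and $\omega(a\varepsilon)\le(1+\pi a/2)\,\omega(\varepsilon)$ for $a>0$.*

*Proof.* Let $f,f'$ be densities of $P,P'$ with respect to $P+P'$. For $0\le\varphi\le\pi/2$, the density $f_\varphi=f\cos^2\varphi+f'\sin^2\varphi$ defines an element of $\mathcal P$. By the Cauchy–Schwarz inequality, $\sin\varphi\cos\varphi\,(\sqrt f+\sqrt{f'})\le\sqrt{f_\varphi}$. Hence

$$\big|\partial_\varphi\sqrt{f_\varphi}\big|=\frac{\sin\varphi\cos\varphi\,|f'-f|}{\sqrt{f_\varphi}}\le\big|\sqrt{f'}-\sqrt f\big|.$$

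The path is therefore $h(P,P')$-Lipschitz for the Hellinger distance. Cut $[0,\pi/2]$ into $\lceil\pi h(P,P')/(2\varepsilon)\rceil$ equal parts and apply the triangle inequality. □

**Proof of Lemma 3.1.** Fix $(Z,y)$. Let $F(P,g)$ be the right-hand side of (2), with $g$ as the test, minus the left-hand side. This function is continuous in each argument and concave in $g$.

Let $\mu$ be a Borel probability measure on $\mathcal P$, and let $S$ have distribution $\mu$. The barycenter $\bar S$ belongs to $\mathcal P$ and depends continuously on $\mu$. Finitely supported measures are dense, so the inequality $A(S)\le cB(S,y)+\gamma(c)$ remains valid for this $S$. Minkowski's inequality gives

$$\big(\mathbb E[d(\theta(Z),\theta(S))^p]\big)^{1/p}\le cB(S,y)+v,\qquad v=\gamma(c)+d(\theta(Z),\theta(\bar S)).$$

By convexity, $(u+v)^p\le(1-\lambda)^{1-p}u^p+\lambda^{1-p}v^p$ for $u\ge0$. Write $h=h(Z,\bar S)$. Using Lemma A.1, $p\le2$, and $1+\pi^2/4\le7/2$, we get

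$$\int D_\lambda(Z,y,P)\,\mu(dP)\le v^p\le\eta^p\Big(1+\frac{\pi h}{2\varepsilon}\Big)^2\le\frac72\eta^p\Big(1+\frac{h^2}{\varepsilon^2}\Big).\tag{6}$$

Next, let $f,f'$ be the densities of $Z,\bar S$ with respect to $\nu=Z+\bar S$, so that $f+f'=1$. The function $g^*=(f'-f)/2$ takes its values in $[-\frac12,\frac12]$, and

$$T(g^*;Z,\bar S)=\frac14\int(f'-f)^2\,d\nu\ge\frac{h^2}4.$$

It is a limit in $L^2(\nu)$ of elements of $\mathcal G$. Since $T$ is affine in $P$,

$$\sup_{g\in\mathcal G}\int T(g;Z,P)\,\mu(dP)\ge\frac{h^2}4.\tag{7}$$

By (6) and (7), $\sup_g\int F(P,g)\,\mu(dP)\ge\eta^p/2>0$ for every $\mu$. The set of measures $\mu$ is compact and convex. Sion's theorem thus provides a single $g\in\mathcal G$ with $\min_PF(P,g)>0$.

For this $g$, the function $F$ is jointly continuous in $(Z,y,P)$. As $\mathcal P$ is compact, the same $g$ satisfies (2) for all $P$ on a neighborhood of $(Z,y)$. These neighborhoods cover the metrizable space $\mathcal P\times\Theta$. Take a locally finite partition of unity $(\chi_a)$ subordinate to this cover, with associated tests $g_a$, and set $g^\lambda_{Z,y}=\sum_a\chi_a(Z,y)g_a$. This map is continuous. It satisfies (2) because $T$ is concave in $g$. □

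**Proof of Theorem 3.2.** *The algorithm is well defined.* As a function of $(Z_t,P)$, the left-hand side of (3) is continuous, affine in $P$, and zero when $P=Z_t$. Fan's theorem gives a solution. The solution set has a closed graph as a function of the weights and the candidates, so it has a Borel selection.

*Two supermartingales.* For $\alpha=(j,\lambda)$, put

$$u_t^\alpha=\tfrac14\big(g_t^\alpha(r_t)-Z_tg_t^\alpha\big)\in[-\tfrac14,\tfrac14],\qquad T_t^\alpha=T(g_t^\alpha;Z_t,P_t).$$

By (3) with $P=P_t$, the total weight $\Phi_t=\sum_\alpha W_t^\alpha$ is a positive supermartingale with $\Phi_0=1$.

We have $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le\frac14$. Also,

$$\mathbb E[(u_t^\alpha)^2\mid\mathcal F_{t-1}]\le\tfrac18\big(P_t(g_t^\alpha)^2+Z_t(g_t^\alpha)^2\big).$$

Consequently,

$$\mathbb E[(1+u_t^\alpha)^{-1}\mid\mathcal F_{t-1}]\le1-T_t^\alpha/4\le e^{-T_t^\alpha/4}.$$

It follows that

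$$\Psi_t=\frac1m\sum_\alpha\prod_{s\le t}\frac{e^{T_s^\alpha/4}}{1+u_s^\alpha}$$

is a positive supermartingale with $\Psi_0=1$. Keeping only the term $\alpha$ in each sum gives $\Phi_N\Psi_N\ge m^{-2}\exp(\frac14\sum_tT_t^\alpha)$. With $\Xi=\sqrt{\Phi_N\Psi_N}$, we obtain

$$\sum_{t=1}^NT_t^\alpha\le8\ln(m\Xi)\quad\text{for every }\alpha,\qquad\mathbb E[\Xi]\le1.$$

Now average (2) over $t$, with $(Z,y,P)=(Z_t,y_t^j,P_t)$. For all $j$ and $\lambda\in\Lambda$,

$$L(\hat\theta)^p\le(1-\lambda)^{1-p}c^pL(y^j)^p+4\lambda^{1-p}\eta^p\Big(1+\frac{32\ln(m\Xi)}{N\varepsilon^2}\Big).\tag{8}$$

In both parts of the theorem, $N\varepsilon^2\ge\ln(m/\delta)\ge1$. The event $\{\Xi\le1/\delta\}$ has probability at least $1-\delta$. On this event, with $a=132^{1/p}\eta$,

$$L(\hat\theta)^p\le(1-\lambda)^{1-p}c^pL(y^j)^p+\lambda^{1-p}a^p\quad\text{for all }j\text{ and }\lambda\in\Lambda.\tag{9}$$

Since $\mathbb E[\ln\Xi]\le0$, taking expectations in (8) gives (9) with $R$ in place of $L$. The rest of the proof applies to either version. Taking $p$th roots in (9) proves (ii).

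*Choice of $\lambda$ in (i).* Let $b=c\min_jL(y^j)$. By Lemma A.1 and $\varepsilon\ge N^{-1/2}$, the diameter of $\theta(\mathcal P)$ is at most $4\eta\sqrt N\le a\sqrt N$. We distinguish three cases.

- If $b\ge a\sqrt N$, then $L(\hat\theta)\le b$, because $\hat\theta_t\in\theta(\mathcal P)$.
- If $b\le a$, then (9) with $\lambda=\frac12$ gives $L(\hat\theta)\le2a$.
- Otherwise, choose an integer $k\ge0$ with $a\le2^{-k}b<2a$. Then $2^k\le\sqrt N$, so $\lambda=(1+2^k)^{-1}\in\Lambda$. With $s=b+2^{-k}b$, we have $b=(1-\lambda)s$ and $a\le\lambda s$. Thus (9) gives $L(\hat\theta)\le s\le b+2a$.

As $2a\le264\eta$, this proves (4). □

**Proof of Theorem 3.3.** Fix a rule, and let $\mathcal E$ be its largest remainder over independent observations and deterministic candidates. Since a candidate may be exact, $\mathcal E\ge0$. When we use fewer than $M$ candidates, we repeat one of them.

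*The mixing defect.* Fix $S$ and $y$, and use the constant candidates $\theta(\bar S)$ and $y$. If $P_t=\bar S$ for all $t$, the first candidate is exact, so

$$\Big(\frac1N\sum_t\mathbb E[d(\hat\theta_t,\theta(\bar S))^p]\Big)^{1/p}\le\mathcal E.\tag{10}$$

Alternatively, draw independent copies $S_1,\dots,S_N$ of $S$ in advance and take $P_t=S_t$. For each realization, the risk of the rule is at most $c$ times that of $y$, plus $\mathcal E$. Averaging over the draws with Minkowski's inequality gives

$$\Big(\frac1N\sum_t\mathbb E[d(\hat\theta_t,\theta(S_t))^p]\Big)^{1/p}\le cB(S,y)+\mathcal E.$$

Unconditionally, the observations are again i.i.d. with distribution $\bar S$, so (10) also holds in this second experiment. The triangle inequality yields $A(S)\le cB(S,y)+2\mathcal E$. Hence $\mathcal E\ge\gamma(c)/2$.

*The modulus.* We use Assouad's method. Let $k=\min(\lfloor\log_2M\rfloor,N)$ and $\varepsilon_0^2=k/(8N)$. Split $\{1,\dots,N\}$ into $k$ intervals of length at most $2N/k$. Take $P,P'\in\mathcal P$ with $h(P,P')\le\varepsilon_0$. Consider the $2^k$ change-point models whose distribution on each interval is $P$ or $P'$, and use their parameter sequences as candidates. In each model one candidate is exact, so $R(\hat\theta)\le\mathcal E$.

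Consider two models that differ on a single interval. Their squared Hellinger distance is at most $(2N/k)\varepsilon_0^2=\frac14$, so their total variation distance is at most $\frac12$. For $t$ in that interval, the expected values of $d(\hat\theta_t,\theta(P_t))$ in the two models therefore sum to at least $\frac12d(\theta(P),\theta(P'))$. Averaging over models and times, and using $p\ge1$, we get $\mathcal E\ge\omega(\varepsilon_0)/4$.

Finally, $\min(\ln M/N,2)\le16\varepsilon_0^2$, and $\omega$ is constant beyond $\sqrt2$. Lemma A.1 gives

$$\omega\big(\sqrt{\ln M/N}\big)\le(1+2\pi)\,\omega(\varepsilon_0)\le32\,\mathcal E.\qquad\square$$

**Proof of Corollary 3.4.** Combine Theorem 3.3 with Theorem 3.2 for $\delta=1/e$. Lemma A.1 absorbs constant factors in the argument of $\omega$. For (i), use (5) if $p=1$ and (4) if $M\ge\ln N$. For (ii), use (4). For (iii), use (5) with $\kappa$ in place of $c$ and $\lambda=1-\kappa/c$. □

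**Proof of Theorem 3.5.** The weights are summable and the tests are bounded, so the proof that $Z_t$ exists is unchanged.

Let $\tau$ be the first $t\ge0$ with $\Phi_t\ge e^{(k-1)\beta}$. A step multiplies each weight by at most $5/4$, so $\Phi_\tau\le\frac54e^{(k-1)\beta}$ when $\tau\le N$. For $t>\tau$ we have $i_t\ge k$, and hence $P_t\in\mathcal P_{i_t}$. By (3), $\Phi$ is a supermartingale after $\tau$. The maximal inequality for nonnegative supermartingales gives

$$\mathbb P\Big(\max_{t\le N}\Phi_t\ge e^{k\beta}\Big)\le\tfrac54e^{-\beta}\le\frac\delta2.$$

Define $\Psi$ as before, using only the triples at level $k$. Its supermartingale property did not use (3). Hence $\mathbb P(\Psi_N>2/\delta)\le\delta/2$.

Outside these two events, $i_t\le k$ for all $t$. Thus $Z_t\in\mathcal P_k$, and the tests at level $k$ are never replaced by zero. For each triple $\alpha$ at that level,

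$$2^{-k}m^{-2}\exp\Big(\frac14\sum_tT_t^\alpha\Big)\le\Phi_N\Psi_N\le e^{(k+1)\beta}.$$

Therefore $\sum_tT_t^\alpha\le8(\ln m+2k\beta)\le8N\varepsilon_k^2$. Averaging (2) gives (9) for $(\mathcal P_k,c_k,\varepsilon_k)$, and we conclude as in Theorem 3.2(i). □

The remaining proofs use two elementary facts. First, by the Cauchy–Schwarz inequality,

$$\int|f|\,d|P-P'|\le h(P,P')\Big(\sqrt{Pf^2}+\sqrt{P'f^2}\Big).\tag{11}$$

Second, for $\varepsilon\le1$, the distributions

$$\tfrac34\delta_0+\tfrac14\delta_{\sigma e_1}\qquad\text{and}\qquad\tfrac{3-\varepsilon}4\delta_0+\tfrac{1+\varepsilon}4\delta_{\sigma e_1}\tag{12}$$

have $\chi^2$ divergence $\varepsilon^2/3$. Their Hellinger distance is thus at most $\varepsilon$.

**Proof of Theorem 4.1.** By (11), two distributions of the model at Hellinger distance $h$ satisfy $\|\rho-\rho'\|_\infty\le2\sigma h$ and $\|Q-Q'\|_\infty\le6\sigma^2h$. For the pair (12), the means differ by $\sigma\varepsilon/4$ and the variances by at least $\sigma^2\varepsilon/16$. This gives the moduli.

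Write $\theta(S)=(\rho,Q)$ and $y=(u,V)$. Then

$$\theta(\bar S)=\big(\mathbb E[\rho],\ \mathbb E[Q]+\operatorname{Cov}(\rho)\big).$$

We may assume $\|u\|_\infty\le\sigma$, since truncating the coordinates of $u$ does not increase $B=B(S,y)$. In (i) and (ii), $d$ comes from a norm. By Jensen's inequality, $(\mathbb E[\rho],\mathbb E[Q])$ is within $B$ of $y$. Hence

$$A(S)\le2B+\|\operatorname{Cov}(\rho)\|_\infty,$$

$$\|\operatorname{Cov}(\rho)\|_\infty=\max_i\operatorname{Var}(\rho(i))\le\min\big(\sigma^2,\ \mathbb E[\|\rho-u\|_\infty^2]\big).$$

In case (i), this last bound is at most $2\sigma B$, so $\kappa\le2+2\sigma$. Conversely, let $S=\delta_{\sigma e_1}$ with probability $\alpha$ and $S=\delta_{-\sigma e_1}$ otherwise, and let $y=(-\sigma e_1,0)$. Then $B=2\sigma\alpha$ and $A=4(\sigma+\sigma^2)\alpha(1-\alpha)$. The ratio $A/B$ tends to $2+2\sigma$ as $\alpha\to0$.

In case (ii), the bound is at most $\min(\sigma^2,B^2)\le\sigma B$, so $\kappa\le2+\sigma$. Now take $S=\delta_{\pm\sigma e_1}$ with equal probabilities and $y=0$. In case (ii), this gives $A^2=\sigma^2+\sigma^4$ and $B=\sigma$. In case (iii), it gives $A=\sigma^2$ and $B=0$. □

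**Proof of Theorem 4.2.** For points $x_i,v$ of a Hilbert space and probability weights $\mu_i$,

$$\sum_{i,k}\mu_i\mu_k|x_i-x_k|^2\le2\sum_i\mu_i|x_i-v|^2.\tag{13}$$

Let $S$ take the value $S_i$ with probability $\mu_i$. Let $V$ be Gaussian with mean and covariance matrix $y$. Construct Gaussian vectors $X_i$ with moments $\theta(S_i)$, conditionally independent given $V$, such that $\mathbb E[|X_i-V|^2]=G^2(\theta(S_i),y)$. If $I$ is an independent index with distribution $\mu$, then $X_I$ has moments $\theta(\bar S)$. By the variational description of $G$ and (13),

$$A(S)^2\le\sum_{i,k}\mu_i\mu_k\,\mathbb E[|X_i-X_k|^2]\le2B(S,y)^2.\tag{14}$$

Applying this also with $y=(0,0)$ gives $A(S)\le\sqrt2\min(B(S,y),\sigma)$. Hence $\gamma(c)\le\sigma\max(\sqrt2-c,0)$. For equality, take $S=\delta_{\pm\sigma e_1}$ with equal probabilities and $y=(0,0)$. Then $A=\sqrt2\sigma$ and $B=\sigma$.

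For the modulus, let $f,f'$ be densities of two distributions of the model at Hellinger distance $h$. The vector functions $(r-\rho)\sqrt f$ and $(r-\rho')\sqrt{f'}$ have Gram matrices $Q$ and $Q'$. Their joint Gram matrix is the covariance matrix of a Gaussian pair. Therefore

$$G\le|\rho-\rho'|+\big\|(r-\rho)\sqrt f-(r-\rho')\sqrt{f'}\big\|_{L^2}\le\big\|r(\sqrt f-\sqrt{f'})\big\|_{L^2}+5\sigma h.$$

Here we used $|\rho|\le\sigma$ and $|\rho-\rho'|\le2\sigma h$. By Hölder's inequality and $(\sqrt f-\sqrt{f'})^2\le f+f'$, the last norm is at most $2^{1/q}\sigma h^{1-2/q}$. Thus $\omega(\varepsilon)\le7\sigma\varepsilon^{1-2/q}$.

Conversely, let $\alpha=\varepsilon^2/2$, and compare $\delta_0$ with $(1-\alpha)\delta_0+\alpha\delta_{\sigma\alpha^{-1/q}e_1}$. These distributions satisfy $h\le\varepsilon$ and $G^2=\sigma^2\alpha^{1-2/q}$. □

**Proof of Theorem 4.3.** By Theorems 3.2, 3.3, and 4.2, it remains to show that $\mathcal E_{N,2}(\sqrt2)$ is at least a constant times $\sigma\sqrt{\ln\ln N/N}$ for large $N$. We use a constrained risk argument in the manner of Lepski (1990) and Brown and Low (1996).

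By scaling, take $\sigma=1$. Fix a rule with remainder $\mathcal E$ at $c=\sqrt2$, and put $\ell=N\mathcal E^2$. Let $U_v$ give mass $v/2$ to each of $\pm e_1$ and mass $1-v$ to $0$. The two candidates are the constants $\theta(U_{1/2})$ and $(0,0)$. Set

$$\hat s_t=\hat Q_t(1,1)^{1/2},\qquad X_t=|\hat s_t-2^{-1/2}|.$$

Restricting a coupling to its first coordinate shows that

$$G^2\big(\hat\theta_t,(\rho,Q)\big)\ge(\hat\rho_t(1)-\rho(1))^2+\big(\hat s_t-Q(1,1)^{1/2}\big)^2.\tag{15}$$

Let $\mathbb E_0$ refer to i.i.d. observations from $U_{1/2}$. The first candidate is then exact, so $\sum_t\mathbb E_0[X_t^2]\le\ell$. Let $K\ge\frac12\log_2N-2$ be the number of powers of two in $[\sqrt N,N/2]$. For one such power $b$,

$$\sum_{b<t\le2b}\mathbb E_0[X_t^2]\le\ell/K.$$

Put $\Delta=\frac12\sqrt{\ln K/b}\le\frac12$. Define $v_t=\frac12$ for $t\le b$, $v_t=\frac12-\Delta$ for $b<t\le2b$, and $v_t=0$ afterwards. Draw independent $\xi_t\sim U_{v_t}$ in advance and take $P_t=\delta_{\xi_t}$. Let $\mathbb E_1$ denote expectation in this experiment, including the draws.

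The second candidate has expected total squared error $V=\sum_tv_t=b-b\Delta$. Since $\xi_t$ is centered and independent of $\hat\theta_t$, (15) shows that the expected squared error of the rule at time $t$ is at least $v_t+\mathbb E_1[\hat s_t^2]$. Averaging its guarantee over the draws with Minkowski's inequality gives

$$V+\sum_{t\le2b}\mathbb E_1[\hat s_t^2]\le\big(\sqrt{2V}+\sqrt\ell\big)^2.$$

As $\hat s_t^2\ge\frac12-\sqrt2X_t$ and $V\le b$, we obtain

$$b\Delta\le\sqrt2\sum_{t\le2b}\mathbb E_1[X_t]+2\sqrt{2b\ell}+\ell.\tag{16}$$

The two experiments agree up to time $b$, so $\sum_{t\le b}\mathbb E_1[X_t]\le\sqrt{b\ell}$. Under $\mathbb E_0$, the likelihood ratio of the first $2b$ observations has second moment $(1+4\Delta^2)^b\le K$. By the Cauchy–Schwarz inequality,

$$\sum_{b<t\le2b}\mathbb E_1[X_t]\le\sqrt K\sqrt{b\ell/K}=\sqrt{b\ell}.$$

Thus (16) becomes $\frac12\sqrt{b\ln K}\le4\sqrt{2b\ell}+\ell$. If $\ell\le b$, this implies $\ell\ge(\ln K)/200$. Otherwise, $\ell>b\ge\ln K$. In both cases $\mathcal E^2\ge\ln K/(200N)$. □

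**Proof of Theorem 5.1.** (i) The proof of (14) applies with $V\sim y$ and with each $X_i\sim S_i$ optimally coupled to $V$. Hence $\kappa\le\sqrt2$. Equality holds for $S=\delta_{\pm\sigma e_1}$ with equal probabilities and $y=\delta_0$.

Leaving the common mass in place and using (11), we get

$$W_2^2(P,P')\le2\int|r|^2\,d|P-P'|\le4\sigma^2h(P,P').$$

The pair (12) has $W_2^2=\sigma^2\varepsilon/4$, which gives the modulus.

(ii) Label two of the points $0$ and $1$. The moduli follow from the pair (12), placed on these points, and from the fact that total variation is at most $h$.

For $d=h$, convexity gives $h^2(\bar S,S_i)\le\sum_k\mu_kh^2(S_k,S_i)$. Applying (13) to the square roots of the densities yields $\kappa\le\sqrt2$. Conversely, let $S=(1-u)\delta_0+u\delta_1$ with probability $\alpha$ and $S=\delta_0$ otherwise, and let $y=\delta_0$. As $u\to0$, we have $B^2\sim\alpha u$ and $A^2\sim2\alpha u(1-\sqrt\alpha)$. Letting $\alpha\to0$ gives $\kappa=\sqrt2$.

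For total variation, the triangle inequality and convexity give $A\le2B$. The same example with $u=1$ has $B=\alpha$ and $A=2\alpha(1-\alpha)$. Hence $\kappa=2$. □
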